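\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=\textup{(\alph*)},nosep,leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pnorm}[1]{\|#1\|_{\psi}}
\DeclareMathOperator{\dom}{dom}

\title{Sharp Tail Bounds for Sample Average Approximations
under Quadratic Growth in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distance between the solution of a convex stochastic program in
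a Hilbert space and that of its sample average approximation (SAA). For
integrands whose realizations are all $\alpha$-strongly convex, Milz proved
the tail bound $2\exp(-N\alpha^2\varepsilon^2/(3\tau^2))$. Under the same
hypotheses, we lower the constant $3$ to its optimal value $2$. Our main
result then replaces $\alpha$ by $(\alpha+\mu)/2$, up to explicit
corrections, where $\mu\ge\alpha$ is the quadratic growth constant of the
true objective. It requires a pointwise moment condition on the subgradient
noise near the solution, but no smoothness, Lipschitz bound, or compactness.
The new leading constant is optimal as well. We also bound the mean square
error and determine, up to a universal factor, the sample size beyond which
this error is governed by $\mu$ rather than $\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We ask which curvature determines the accuracy of the sample average
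approximation (SAA) in a Hilbert space: the curvature $\alpha$ common to all
realizations of the integrand, or the curvature $\mu$ of the true objective.
The first is often a small regularization parameter, and the second can be
larger by any factor. In infinite dimensions, the strong convexity parameter
of the SAA objective may remain equal to $\alpha$ for every sample size. We
show that its minimizer nevertheless satisfies exponential tail bounds
governed by $\mu$, and we find their optimal leading constant.

Let $U$ be a real, separable Hilbert space, let
$\Psi:U\to\R\cup\{\infty\}$ be proper, convex, and lower semicontinuous, and
let $\xi$ be a random element of a Polish space $\Xi$. The true problem is
\begin{equation}
\label{eq:true}
\min_{u\in U}\,\{\,f(u)=\E[J(u,\xi)]+\Psi(u)\,\},
\end{equation}
where every $J(\cdot,\xi)$ is $\alpha$-strongly convex, meaning that
$J(\cdot,\xi)-(\alpha/2)\norm{\cdot}^2$ is convex. Independent copies
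$\xi^1,\dots,\xi^N$ of $\xi$ define the SAA problem
\begin{equation}
\label{eq:saa}
\min_{u\in U}\,\Big\{\,f_N(u)=\frac1N\sum_{i=1}^NJ(u,\xi^i)+\Psi(u)\,\Big\}.
\end{equation}
We write $u^*$ and $u_N^*$ for the two solutions. Given subgradients
$g(u,\xi)\in\partial_uJ(u,\xi)$, we split their noise into its value at $u^*$
and an increment,
\begin{equation}
\label{eq:noise}
Z(\xi)=g(u^*,\xi)-\E[g(u^*,\xi)],\qquad
G(u,\xi)=g(u,\xi)-\E[g(u,\xi)]-Z(\xi),
\end{equation}
and set $\bar Z_N=(1/N)\sum_{i=1}^NZ(\xi^i)$. Suppose that
$\E[\norm{Z}^2]\le\sigma^2$ and $\E[\exp(\norm{Z}^2/\tau^2)]\le\eu$.

For G\^ateaux differentiable integrands, Milz \cite[Thm.~3]{Milz} deduces
from the estimate $\alpha\norm{u_N^*-u^*}\le\norm{\bar Z_N}$ that
\begin{equation}
\label{eq:milz}
\E[\norm{u_N^*-u^*}^2]\le\frac{\sigma^2}{\alpha^2N},\qquad
\Prob(\norm{u_N^*-u^*}\ge\varepsilon)
\le2\exp\Big(-\frac{N\alpha^2\varepsilon^2}{3\tau^2}\Big).
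\end{equation}
Our first improvement needs no further hypothesis: the constant $3$ can be
replaced by $2$, and by nothing smaller. For the main improvement, let
$\mu\ge\alpha$ satisfy
\begin{equation}
\label{eq:growth}
f(u)-f(u^*)\ge(\mu/2)\norm{u-u^*}^2,\qquad\text{and define}\qquad
\kappa=(\alpha+\mu)/2.
\end{equation}
Assume that $\E[\exp(\norm{G(u,\xi)}^2/\rho^2)]\le\eu$ for each fixed feasible
$u$ with $\norm{u-u^*}\le\varepsilon$. No supremum over $u$ appears inside
this expectation. We prove for all $N\ge2$ that
\begin{equation}
\label{eq:intro-main}
\Prob(\norm{u_N^*-u^*}\ge\varepsilon)
\le2\exp\Big(-\frac{N\kappa^2\varepsilon^2}{2\Gamma^2(\tau+3\rho)^2}\Big),
\end{equation}
where
\begin{equation}
\label{eq:Gamma}
\Gamma=1+9\gamma^{2/3}+13\gamma
\qquad\text{and}\qquad
\gamma=\frac{\max\{\kappa,\rho/\varepsilon\}}{\alpha\sqrt N}.
\end{equation}
Let $\delta\in(0,1)$ and $\ell=\ln(2/\delta)$. If $\rho\to0$ as
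$\varepsilon\to0$, then with a probability of at least $1-\delta$,
\begin{equation}
\label{eq:intro-conf}
\norm{u_N^*-u^*}\le(1+o(1))\,\frac{2\tau}{\alpha+\mu}\sqrt{\frac{2\ell}{N}}
\qquad\text{as }\ell/N\to0.
\end{equation}
For small tolerances, the sample size required by \eqref{eq:milz} is thus
divided by $(3/8)(1+\mu/\alpha)^2$. The constant in \eqref{eq:intro-conf}
cannot be decreased.

Second moments suffice for the mean square error. If
$\E[\norm{G(u,\xi)}^2]\le\zeta^2\norm{u-u^*}^2$ for all feasible $u$, we
obtain the bound $(1+o(1))\sigma^2/(\kappa^2N)$, whose constant is also
optimal. Moreover,
\begin{equation}
\label{eq:threshold}
\E[\norm{u_N^*-u^*}^2]\le\frac{21\sigma^2}{\mu^2N}
\qquad\text{whenever}\qquad N\ge8N_0,\quad N_0=\frac{\mu^2+\zeta^2}{\alpha\mu}.
\end{equation}
For each $N\ge1+\zeta^2/\mu^2$, we construct a smooth problem whose mean
square error is at least a universal multiple of $(N_0/N)\sigma^2/(\mu^2N)$.
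Hence $N_0$ is the correct threshold.

Bounds like \eqref{eq:milz} for bounded gradients in $\R^n$ go back to
Tsybakov \cite{Tsybakov}. Kouri and Shapiro \cite[eq.~(42)]{KS} use the
curvature of the expectation function, but their estimate involves the
gradient error at the random point $u_N^*$. Uniform convergence controls such
errors at the price of a dependence on the dimension \cite{XZ,ZYJ} or of
additional structure, such as that of elliptic equations \cite{RS}. Liu and
Tong \cite{LT} avoid metric entropy. Among other results, they bound the
expected optimality gap under a pointwise variance condition and give
polynomial tail bounds for the distance. A Lipschitz-type noise condition is
used by Jiang and Pananjady \cite{JP}, who show that SAA can fail when the
realizations are not convex.

The closest dimension-free results that we know of rest on uniform stability
\cite{BE,SSSS} and assume that all realizations are $L$-Lipschitz.
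Nguyen-Cung and Nguyen \cite{NN} remove a factor $\ln N$ from a theorem of
Klochkov and Zhivotovskiy \cite{KZ} and obtain
$f(u_N^*)-f(u^*)\lesssim L^2\ell/(\alpha N)$. With \eqref{eq:growth}, this
gives
\begin{equation}
\label{eq:NN1}
\norm{u_N^*-u^*}\lesssim L\sqrt{\ell/(\alpha\mu N)}.
\end{equation}
They also sharpen the gradient bounds of Zhu, Li, Yi, and Liu \cite{ZLYL}.
Suppose in addition that all gradients $\nabla_uJ(\cdot,\xi)$ are
$\beta$-Lipschitz and that $f$ satisfies a Polyak--{\L}ojasiewicz inequality
with constant $\mu$. Inserting the usual gradient stability estimate, of order
$\beta L/(\alpha N)$, into \cite[Sect.~2.2]{NN} yields for
$N\gtrsim\beta^2\ell/\mu^2$,
\begin{equation}
\label{eq:NN2}
\norm{u_N^*-u^*}\lesssim\frac\sigma\mu\sqrt{\frac\ell N}
+\frac{\beta L\,\ell}{\alpha\mu N}.
\end{equation}
For this class, a leading term governed by $\mu$ is therefore already
available, up to a constant factor. Our bounds need neither $L$ nor $\beta$,
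and their leading constants are optimal. They also improve \eqref{eq:NN1},
for $N\ge\mu/\alpha$, and \eqref{eq:NN2} when the subgradients are bounded.
For instance, $\beta L\ell$ becomes $\beta L\sqrt\ell+\alpha L\ell$; see
Corollary~\ref{cor:conf}. Finally, the first term of \eqref{eq:NN2} dominates
only if $N\gtrsim(\beta/\alpha)^2$, whereas $N_0$ is of order $\beta/\alpha$
when $\beta$ and $\mu$ are comparable.

Our proof conditions on the event that the error is large and spreads the
resulting relative entropy over the samples, an idea taken from Marton's
approach to concentration \cite{Marton}. The conditioned samples are still
exchangeable. We test the optimality of the SAA solution against its own Doob
martingale and obtain a discrete Riccati inequality for the remaining
variance. This inequality takes the place of uniform stability.

Section~\ref{sec:notation} recalls two facts about relative entropy, and
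Section~\ref{sec:sums} treats sums of independent random vectors. The main
results are stated and proved in Section~\ref{sec:saa}.
Section~\ref{sec:optimality} contains the lower bounds,
Section~\ref{sec:lq} specializes to linear-quadratic problems, and
Section~\ref{sec:discussion} describes what remains open.

\section{Notation and Preliminaries}
\label{sec:notation}

Inner products and norms of Hilbert spaces are written $(\cdot,\cdot)$ and
$\norm{\cdot}$. The notation $a\lesssim b$ means $a\le Cb$ with a universal
constant $C$. The law of $\xi$ is $P$, and the samples are the coordinates of
$(\Xi^N,P^N)$. We let $\cF_j$ be the $\sigma$-field generated by
$\xi^1,\dots,\xi^j$. For a random vector $X$, we use the Orlicz norm
\[
\pnorm{X}=\inf\{\,c>0:\E[\exp(\norm{X}^2/c^2)]\le\eu\,\}.
\]

Let $Q$ be a probability measure with finite relative entropy $\KL(Q|P)$ with
respect to a probability measure $P$. The following two facts can be found in
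\cite{DE}. First, if $X$ is nonnegative or $Q$-integrable, then
\begin{equation}
\label{eq:DV}
\E_Q[X]\le\KL(Q|P)+\ln\E_P[\eu^X].
\end{equation}
In particular, a random vector with $\pnorm{X}\le c$ under $P$ satisfies
\begin{equation}
\label{eq:second}
\E_Q[\norm{X}^2]\le c^2(1+\KL(Q|P)).
\end{equation}
Second, if $Q$ is a probability measure on $\Xi^N$ and $Q_j$ is the
conditional law of $\xi^{j+1}$ given $\cF_j$ under $Q$, then
\begin{equation}
\label{eq:chain}
\KL(Q|P^N)=\sum_{j=0}^{N-1}\E_Q[\KL(Q_j|P)].
\end{equation}

\section{A Sharp Tail Bound for Hilbert Space-Valued Random Sums}
\label{sec:sums}

The next theorem improves \cite[Thm.~1]{Milz}, where the denominator of the
exponent is $3\tau^2$. Under the stronger hypothesis $\norm{Z_i}\le\tau$, the
tail bound is due to Pinelis \cite[Thm.~3.5]{Pinelis}.

\begin{theorem}
\label{thm:sums}
Let $Z_1,\dots,Z_N$ be independent, mean-zero random vectors in a real,
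separable Hilbert space with $\pnorm{Z_i}\le\tau$, where $\tau>0$. Then their
sum $S_N$ satisfies, for all $\lambda,\varepsilon\ge0$,
\[
\E[\cosh(\lambda\norm{S_N})]\le\eu^{N\lambda^2\tau^2/2}
\qquad\text{and}\qquad
\Prob(\norm{S_N}\ge N\varepsilon)\le2\eu^{-N\varepsilon^2/(2\tau^2)}.
\]
\end{theorem}

Like Pinelis and Sakhanenko \cite{PS}, we work with the hyperbolic cosine. We
reduce the theorem without loss to the following scalar statement. Its first
part follows from the sharp inequality of Leskel\"a and Zhukov \cite{LZ} and
Jensen's inequality; we include a short direct proof.

\begin{lemma}
\label{lem:scalar}
Let $X$ be real-valued with $\E[X]=0$ and $\pnorm{X}\le\tau$ under $P$. Then
$\E[\eu^{\lambda X}]\le\eu^{\lambda^2\tau^2/2}$ for all $\lambda\in\R$.
Moreover, $|\E_Q[X]|\le\tau\sqrt{2\KL(Q|P)}$ whenever $\KL(Q|P)<\infty$.
\end{lemma}

\begin{proof}
It suffices to treat $\tau=1$ and $\lambda\ge0$. The function
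$\phi(\lambda)=\ln\E[\eu^{\lambda X}]$ is smooth and nonnegative, and
$\phi(0)=\phi'(0)=0$. The measure with density
$\eu^{\lambda X-\phi(\lambda)}$ has relative entropy $\lambda\phi'-\phi$, and
under it $X$ has second moment $\phi''+(\phi')^2$. By \eqref{eq:second},
\[
\phi''(\lambda)\le1+\phi'(\lambda)(\lambda-\phi'(\lambda))-\phi(\lambda).
\]
Hence $\phi'(\lambda)-\lambda$ has a nonpositive derivative wherever it is
nonnegative. Since it vanishes at zero, it is never positive. Thus
$\phi(\lambda)\le\lambda^2/2$. For the second claim, apply \eqref{eq:DV} to
$\pm\lambda X$, divide by $\lambda$, and minimize over $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
For $a,b\ge0$, the function $s\mapsto\cosh\sqrt{a^2+b^2+2abs}$ is convex on
$[-1,1]$, because the power series of $\cosh\sqrt{\cdot}$ has nonnegative
coefficients. It therefore lies below its chord
$\cosh a\cosh b+s\sinh a\sinh b$. Fix a vector $x$ and put $Y=\lambda Z_i$.
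We obtain
\[
\cosh\norm{x+Y}\le\cosh\norm{x}\,\big(\cosh\norm{Y}+c\sinh\norm{Y}\big),
\qquad c=\frac{(x,Y)}{\norm{x}\norm{Y}}\tanh\norm{x},
\]
with $c=0$ if $x=0$ or $Y=0$. Given $Y$, let $X$ take the values
$\pm\norm{Y}$ with probabilities $(1\pm c)/2$. Then
$\E[X]=\E[c\norm{Y}]=0$ and $\pnorm{X}\le\lambda\tau$. Lemma~\ref{lem:scalar}
gives
\[
\E[\cosh\norm{x+Y}]\le\cosh\norm{x}\;\E[\eu^X]
\le\eu^{\lambda^2\tau^2/2}\cosh\norm{x}.
\]
Successive conditioning proves the first claim. The second follows from
Markov's inequality with $\lambda=\varepsilon/\tau^2$ and $\eu^s\le2\cosh s$.
\end{proof}

\section{Tail Bounds for SAA Solutions under Quadratic Growth}
\label{sec:saa}

We first list the hypotheses. We then state and prove the two main theorems,
and finally convert the tail bounds into confidence bounds.

\subsection{Assumptions and Measurability}

\begin{assumption}
\label{ass:basic}
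\begin{enumerate}
\item $U$ is a real, separable Hilbert space, and
$\Psi:U\to\R\cup\{\infty\}$ is proper, convex, and lower semicontinuous.
\item $J:U\times\Xi\to\R$ is continuous in $u$ and Borel in $\xi$. There is
$\alpha>0$ such that every $J(\cdot,\xi)$ is $\alpha$-strongly convex.
\item $g:\dom\Psi\times\Xi\to U$ is Borel, and
$g(u,\xi)\in\partial_uJ(u,\xi)$ for all $(u,\xi)\in\dom\Psi\times\Xi$.
\item For some $u^*\in\dom\Psi$, both $J(u^*,\xi)$ and $g(u^*,\xi)$ are
integrable and $-\E[g(u^*,\xi)]\in\partial\Psi(u^*)$.
\end{enumerate}
\end{assumption}

Part (d) is the optimality condition for \eqref{eq:true} and makes $u^*$ its
unique solution. The hypotheses of \cite[Thm.~3]{Milz} imply
Assumption~\ref{ass:basic} with $g=\nabla_uJ$. Indeed, the coordinates of $g$
are limits of Borel difference quotients, and (d) follows from
\cite[Lem.~3 and the proof of Lem.~5]{Milz}.

For $r\in(0,\infty]$, let $U_r=\{\,u\in\dom\Psi:\norm{u-u^*}\le r\,\}$.

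\begin{assumption}[with radius $r$]
\label{ass:growth}
There is $\mu\ge\alpha$ such that, for all $u\in U_r$, the growth condition
in \eqref{eq:growth} holds and $g(u,\xi)$ is integrable.
\end{assumption}

The growth condition always holds with $\mu=\alpha$. Any additional growth
may come from the integrand or from $\Psi$. We write
$\bar g(u)=\E[g(u,\xi)]$ and define $Z$, $G$, and $\kappa$ by
\eqref{eq:noise} and \eqref{eq:growth}.

\begin{lemma}
\label{lem:measurable}
Under Assumption~\ref{ass:basic}, $f_N$ has a unique minimizer over $U_r$ for
each $r\in(0,\infty]$. It is a symmetric Borel function of
$(\xi^1,\dots,\xi^N)$.
\end{lemma}

\begin{proof}
Lower semicontinuity and strong convexity give existence and uniqueness, and
uniqueness gives symmetry. Choose $u_1,u_2,\ldots\in U_r$ such that the pairs
$(u_l,\Psi(u_l))$ are dense in the graph of $\Psi$ over $U_r$. As
$J(\cdot,\xi)$ is continuous, the optimal value equals $\inf_lf_N(u_l)$. The
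first $u_l$ whose value is within $1/n$ of it is a Borel function of the
sample. Its distance to the minimizer is at most $\sqrt{2/(\alpha n)}$, and
we let $n\to\infty$.
\end{proof}

\subsection{Tail and Mean Square Error Bounds}

\begin{theorem}
\label{thm:tail}
Let Assumption~\ref{ass:basic} hold, let $\tau,\varepsilon>0$, and let
$\pnorm{Z}\le\tau$. Then
\begin{equation}
\label{eq:tail-a}
\Prob(\norm{u_N^*-u^*}\ge\varepsilon)
\le2\exp\Big(-\frac{N\alpha^2\varepsilon^2}{2\tau^2}\Big).
\end{equation}
Suppose further that $N\ge2$, that Assumption~\ref{ass:growth} holds with
radius $\varepsilon$, and that $\pnorm{G(u,\xi)}\le\rho$ for each
$u\in U_\varepsilon$. With $\Gamma$ and $\gamma$ from \eqref{eq:Gamma},
\begin{equation}
\label{eq:tail-b}
\Prob(\norm{u_N^*-u^*}\ge\varepsilon)
\le2\exp\Big(-\frac{N\kappa^2\varepsilon^2}{2\Gamma^2(\tau+3\rho)^2}\Big),
\end{equation}
and for every $\theta\in(0,1)$,
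\begin{equation}
\label{eq:tail-c}
\begin{aligned}
\Prob(\norm{u_N^*-u^*}\ge\varepsilon)
&\le\Prob\big(\norm{\bar Z_N}>(1-\theta)\kappa\varepsilon\big)\\
&\quad+2\exp\Big(-\frac{\theta^3N\kappa^2\varepsilon^2}
{2(6\rho+13\gamma(\tau+\rho))^2}\Big).
\end{aligned}
\end{equation}
\end{theorem}

Inequality \eqref{eq:tail-c} is a probabilistic substitute for
$\alpha\norm{u_N^*-u^*}\le\norm{\bar Z_N}$ with $\kappa$ in place of
$\alpha$. It can be combined with any concentration inequality for
$\bar Z_N$.

\begin{theorem}
\label{thm:mse}
Let Assumptions~\ref{ass:basic} and~\ref{ass:growth} hold with $r=\infty$.
Suppose that $\sigma,\eta,\zeta\ge0$ satisfy $\E[\norm{Z}^2]\le\sigma^2$ and
\[
\E[\norm{G(u,\xi)}^2]^{1/2}\le\eta+\zeta\norm{u-u^*}
\quad\text{for all }u\in\dom\Psi.
\]
If $N\ge2$ and $\alpha\kappa N>\zeta^2$, then
\begin{equation}
\label{eq:mse}
\E[\norm{u_N^*-u^*}^2]^{1/2}
\le\frac{\sqrt{1+\kappa/(\alpha N)}}{1-\zeta/\sqrt{\alpha\kappa N}}
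\Big(\frac{\sigma}{\kappa\sqrt{N-1}}+\frac{\eta}{\sqrt{\alpha\kappa N}}\Big).
\end{equation}
In particular, \eqref{eq:threshold} holds if $\eta=0$.
\end{theorem}

The proofs rest on three lemmas. In the remainder of this subsection,
Assumption~\ref{ass:basic} is in force, and we translate $U$ so that $u^*=0$.
For $u\in\dom\Psi$, define $R(u,\xi)=D(u,\xi)+\Phi(u)$, where
\[
D(u,\xi)=J(u,\xi)-J(0,\xi)-(g(0,\xi),u),\qquad
\Phi(u)=\Psi(u)-\Psi(0)+(\bar g(0),u).
\]
We have $D(u,\xi)\ge(\alpha/2)\norm{u}^2$, $\Phi\ge0$, and
$f_N(u)-f_N(0)=\frac1N\sum_iR(u,\xi^i)+(\bar Z_N,u)$. By strong convexity, the
minimizer $w$ of $f_N$ over $U_r$ satisfies, for all $u\in U_r$,
\begin{equation}
\label{eq:opt}
\frac1N\sum_{i=1}^NR(w,\xi^i)+\frac\alpha2\norm{w-u}^2
\le\frac1N\sum_{i=1}^NR(u,\xi^i)-(\bar Z_N,w-u).
\end{equation}
The choice $u=0$ recovers the estimate of \cite[Lem.~6]{Milz},
\begin{equation}
\label{eq:basic}
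\alpha\norm{w}\le\norm{\bar Z_N}.
\end{equation}

\begin{lemma}
\label{lem:remainder}
Let Assumption~\ref{ass:growth} hold, and let $u\in U_r$. Then $R(u,\xi)$ is
integrable with mean $f(u)-f(0)$. If $\pnorm{G(v,\xi)}\le\rho$ for all
$v\in U_r$, then $\pnorm{R(u,\xi)-\E[R(u,\xi)]}\le\rho\norm{u}$.
\end{lemma}

\begin{proof}
Convexity gives $D(u,\xi)=\int_0^1(g(su,\xi)-g(0,\xi),u)\,\mathrm ds$. The
integrand lies between zero and its value at $s=1$, which is integrable.
Together with $\E[Z]=0$, this proves the first claim. By Fubini's theorem,
$R(u,\xi)-\E[R(u,\xi)]=\int_0^1(G(su,\xi),u)\,\mathrm ds$. Jensen's
inequality for the integral over $s$ yields the second claim.
\end{proof}

Let $w$ be the minimizer of $f_N$ over $U_r$. Let $Q$ be a permutation
invariant probability measure on $\Xi^N$ under which $w$ and $Z(\xi^1)$ are
square integrable. We define
\[
v_j=\E_Q[w\mid\cF_j],\qquad t_j=\E_Q[\norm{w-v_j}^2],\qquad
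A=-\E_Q[(\bar Z_N,w)].
\]
Then $t_N=0$, and orthogonality of martingale increments gives
\begin{equation}
\label{eq:orth}
\E_Q[\norm{v_j}^2]=\E_Q[\norm{w}^2]-t_j,\qquad
\E_Q[\norm{v_{j+1}-v_j}^2]=t_j-t_{j+1}.
\end{equation}

\begin{lemma}
\label{lem:martingale}
Let Assumption~\ref{ass:growth} hold, and let $0\le j<N$. Then $v_j\in U_r$
holds $Q$-almost surely. Suppose that $G(v_j,\xi^{j+1})$ is square integrable
under $Q$, and set
\[
b_j=-\E_Q[(G(v_j,\xi^{j+1}),v_{j+1}-v_j)],\qquad
c_j=-\E_Q[(Z(\xi^{j+1}),v_{j+1}-v_j)].
\]
Then
\begin{align}
\label{eq:I}
\E_Q[R(v_j,\xi^{j+1})]+\frac\alpha2\big(\E_Q[\norm{w}^2]+t_j\big)&\le A+b_j,\\
\label{eq:II}
\alpha Nt_j&\le(N-j)(b_j+c_j).
\end{align}
\end{lemma}

\begin{proof}
By the symmetry of $w$ and $Q$, the number $\Lambda=\E_Q[R(w,\xi^i)]\ge0$
does not depend on $i$. Taking $u=0$ in \eqref{eq:opt} gives
\begin{equation}
\label{eq:Lambda}
\Lambda+(\alpha/2)\E_Q[\norm{w}^2]\le A.
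\end{equation}
Hence $D(w,\xi^i)$ and $\Phi(w)$ are integrable. The conditional Jensen
inequality shows that $\norm{v_j}\le r$ and
$\E_Q[\Phi(v_j)]\le\E_Q[\Phi(w)]$. In particular, $v_j\in U_r$ almost surely.

Let $i>j$. Interchanging $\xi^i$ and $\xi^{j+1}$ leaves $Q$, $w$, and $v_j$
unchanged. Doing so and then conditioning on $\cF_{j+1}$, we find that
\begin{equation}
\label{eq:swap}
-\E_Q[(G(v_j,\xi^i),w-v_j)]=b_j,\qquad-\E_Q[(Z(\xi^i),w-v_j)]=c_j.
\end{equation}
For $i\le j$, we have $\E_Q[(Z(\xi^i),w-v_j)]=0$.

For every $i$, strong convexity yields
\[
D(v_j,\xi^i)+\frac\alpha2\norm{w-v_j}^2
\le D(w,\xi^i)-(g(v_j,\xi^i)-g(0,\xi^i),w-v_j).
\]
If $i\le j$, then $Y=g(v_j,\xi^i)-g(0,\xi^i)$ is $\cF_j$-measurable. If
$i>j$, then $g(v_j,\xi^i)-g(0,\xi^i)=Y+G(v_j,\xi^i)$ with the
$\cF_j$-measurable vector $Y=\bar g(v_j)-\bar g(0)$. In either case,
$(Y,w-v_j)$ integrates to zero over $\{\norm{Y}\le n\}$. We integrate the
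last display over this set, let $n\to\infty$, and add the inequality for
$\Phi$. The result is
\begin{equation}
\label{eq:each}
\E_Q[R(v_j,\xi^i)]+\frac\alpha2t_j\le
\begin{cases}\Lambda,&i\le j,\\ \Lambda+b_j,&i>j.\end{cases}
\end{equation}
The case $i=j+1$ and \eqref{eq:Lambda} prove \eqref{eq:I}. Finally, we take
$u=v_j$ in \eqref{eq:opt} and use \eqref{eq:swap} and \eqref{eq:each} to get
\[
\Lambda+\frac\alpha2t_j\le\Lambda-\frac\alpha2t_j+\frac{N-j}{N}(b_j+c_j),
\]
which is \eqref{eq:II}.
\end{proof}

\begin{lemma}
\label{lem:event}
Let the hypotheses of \eqref{eq:tail-b} hold, and put $\nu=\tau+\rho$. Let
$E\subset\{\norm{u_N^*}\ge\varepsilon\}$ be a permutation invariant event of
positive probability, and let $Q=P^N(\cdot\mid E)$. Define $x>0$ by
$P^N(E)=2\exp(-Nx^2/2)$. Then, for every $\theta\in(0,1)$,
\begin{equation}
\label{eq:event}
(1-\theta)\kappa\varepsilon\le\E_Q[\norm{\bar Z_N}]
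+\big(3\rho+\sqrt{12/\theta}\,\gamma\nu\big)x
+\frac{3\gamma^2\nu^2x^2}{\kappa\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ minimize $f_N$ over $U_\varepsilon$. If $\norm{w}<\varepsilon$, then
$w=u_N^*$ by convexity. Thus $\norm{w}=\varepsilon$ on $E$. Put
$p=\KL(Q|P^N)=Nx^2/2-\ln2$ and $h_j=\E_Q[\KL(Q_j|P)]$. By \eqref{eq:chain},
the numbers $h_j\ge0$ sum to $p$.

Given $\cF_j$, the point $v_j\in U_\varepsilon$ is fixed and $\xi^{j+1}$ has
law $Q_j$. Applying \eqref{eq:second} conditionally, we see that the second
moments of $Z(\xi^{j+1})$ and $G(v_j,\xi^{j+1})$ under $Q$ are at most
$\tau^2(1+h_j)$ and $\rho^2(1+h_j)$. So Lemma~\ref{lem:martingale} applies,
and \eqref{eq:orth} gives
\begin{equation}
\label{eq:bc}
b_j\le\rho\sqrt{(1+h_j)(t_j-t_{j+1})},\qquad
c_j\le\tau\sqrt{(1+h_j)(t_j-t_{j+1})}.
\end{equation}
Applying Lemmas~\ref{lem:scalar} and~\ref{lem:remainder} conditionally,
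followed by \eqref{eq:growth}, \eqref{eq:orth}, and Jensen's inequality, we
also get
\begin{equation}
\label{eq:Rlower}
\E_Q[R(v_j,\xi^{j+1})]\ge\frac\mu2(\varepsilon^2-t_j)
-\rho\varepsilon\sqrt{2h_j}.
\end{equation}

Fix an integer $k$ with $1\le k\le N/2$, and let
$T=t_{N-k}\le\varepsilon^2$. We first show that
\begin{equation}
\label{eq:T}
T\le4\nu^2(k+p)/(\alpha N)^2.
\end{equation}
We may assume $T>0$. For $N-2k\le j<N-k$, we have $t_j\ge t_{j+1}\ge T$.
Dividing \eqref{eq:II} by $t_j$ and using \eqref{eq:bc}, we obtain the
Riccati-type inequality
\[
\frac{\alpha N}{2k\nu}\le\sqrt{1+h_j}\,\frac{\sqrt{t_j-t_{j+1}}}{t_j}
\le\sqrt{1+h_j}\,\Big(\frac1{t_{j+1}}-\frac1{t_j}\Big)^{1/2}.
\]
We sum over these $k$ indices and apply the Cauchy--Schwarz inequality. This
gives $\alpha N/(2\nu)\le\sqrt{(k+p)/T}$, which is \eqref{eq:T}.

Next, let $N-k\le j<N$, so that $t_j\le T$. From \eqref{eq:I}, \eqref{eq:bc},
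and \eqref{eq:Rlower},
\[
\kappa(\varepsilon^2-T)\le A+\rho\varepsilon\sqrt{2h_j}
+\rho\sqrt{(1+h_j)(t_j-t_{j+1})}.
\]
By the Cauchy--Schwarz inequality, the average of the last two terms over
these $k$ indices is at most
\[
\rho\varepsilon\sqrt{\frac{2p}{k}}+\frac\rho k\sqrt{(k+p)T}
\le\rho\varepsilon\,\frac{\sqrt{2p}+\sqrt{1+p}}{\sqrt k}
\le\rho\varepsilon\sqrt{\frac{6p+2}{k}}
\le\rho\varepsilon x\sqrt{\frac{3N}{k}}.
\]
Since $A\le\varepsilon\E_Q[\norm{\bar Z_N}]$, it follows that
\begin{equation}
\label{eq:master}
\kappa\varepsilon-\kappa T/\varepsilon
\le\E_Q[\norm{\bar Z_N}]+\rho x\sqrt{3N/k}.
\end{equation}

Now we choose
$k=\min\{\lfloor N/2\rfloor,\lceil\theta(\alpha N\varepsilon)^2/(4\nu^2)\rceil\}$.
Because $1+p\le\frac32(p+\ln2)=3Nx^2/4$, the estimate \eqref{eq:T} yields
\[
T\le\theta\varepsilon^2+\frac{3\nu^2x^2}{\alpha^2N}
\le\theta\varepsilon^2+\frac{3\gamma^2\nu^2x^2}{\kappa^2}.
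\]
Because $\lfloor N/2\rfloor\ge N/3$, we also have
\[
\rho\sqrt{3N/k}
\le\max\Big\{3\rho,\frac{\sqrt{12}\,\nu\rho}{\varepsilon\alpha\sqrt{\theta N}}\Big\}
\le3\rho+\sqrt{12/\theta}\,\gamma\nu.
\]
Inserting both bounds into \eqref{eq:master} proves \eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The bound \eqref{eq:tail-a} follows from \eqref{eq:basic} with $r=\infty$ and
Theorem~\ref{thm:sums}. For the other two bounds, we use that
\begin{equation}
\label{eq:elem}
1\le a+b^2\quad\text{implies}\quad1\le a+b\qquad(a,b\ge0).
\end{equation}
We may assume that the events $E$ below have positive probability.

To prove \eqref{eq:tail-b}, we apply Lemma~\ref{lem:event} to
$E=\{\norm{u_N^*}\ge\varepsilon\}$. By \eqref{eq:DV} and
Theorem~\ref{thm:sums}, every $\lambda>0$ satisfies
\[
\lambda N\E_Q[\norm{\bar Z_N}]\le\KL(Q|P^N)+\ln2+N\lambda^2\tau^2/2
=N(x^2+\lambda^2\tau^2)/2.
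\]
Taking $\lambda=x/\tau$ gives $\E_Q[\norm{\bar Z_N}]\le\tau x$. With
$y=(\tau+3\rho)x/(\kappa\varepsilon)$, we deduce from \eqref{eq:event} that
\[
1-\theta\le\big(1+\sqrt{12/\theta}\,\gamma\big)y+3\gamma^2y^2.
\]
Let $\theta=\min\{1/2,\gamma^{2/3}\}$. Then $1/(1-\theta)\le1+2\theta\le2$
and $\gamma/\sqrt\theta\le\gamma^{2/3}+\sqrt2\gamma$. Dividing by $1-\theta$
and using \eqref{eq:elem}, we arrive at
\[
1\le\big(1+(2+4\sqrt3)\gamma^{2/3}+5\sqrt6\,\gamma\big)y\le\Gamma y.
\]
By the definitions of $x$ and $y$, this is \eqref{eq:tail-b}.

To prove \eqref{eq:tail-c}, we apply Lemma~\ref{lem:event} with $\theta/2$ in
place of $\theta$ to
\[
E=\{\norm{u_N^*}\ge\varepsilon,\ \norm{\bar Z_N}\le(1-\theta)\kappa\varepsilon\}.
\]
With $y=x/(\kappa\varepsilon)$, we get
$\theta/2\le(3\rho+\sqrt{24/\theta}\,\gamma\nu)y+3\gamma^2\nu^2y^2$. Dividing
by $\theta/2$ and using \eqref{eq:elem} gives
\[
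1\le\Big(\frac{6\rho}{\theta}+\frac{4\sqrt6\,\gamma\nu}{\theta^{3/2}}
+\frac{\sqrt6\,\gamma\nu}{\theta^{1/2}}\Big)y
\le\frac{6\rho+13\gamma\nu}{\theta^{3/2}}\,y.
\]
Hence $P^N(E)$ is at most the last term in \eqref{eq:tail-c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
We use Lemma~\ref{lem:martingale} with $Q=P^N$, $r=\infty$, and $j=N-1$. Here
$w=u_N^*$ is square integrable by \eqref{eq:basic}. Write $v=v_{N-1}$,
$s=\E[\norm{v}^2]$, and $t=t_{N-1}$. As $\xi^N$ is independent of $v$, we
have $\E[\norm{G(v,\xi^N)}^2]^{1/2}\le\eta+\zeta\sqrt s$ and
\[
b_{N-1}\le(\eta+\zeta\sqrt s)\sqrt t,\qquad\E[R(v,\xi^N)]\ge\mu s/2.
\]
By symmetry, $A=-\E[(Z(\xi^i),w)]$ for every $i$. The case $i=N$ shows that
$c_{N-1}=A$. Averaging over $i<N$ shows that
$A=-\E[(\bar Z_{N-1},v)]\le\sigma\sqrt{s/(N-1)}$.

Put $X=A+b_{N-1}$. Inequalities \eqref{eq:I} and \eqref{eq:II} give
$\kappa s\le X$ and $\alpha Nt\le X$. Therefore
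\[
X\le\sqrt X\Big(\frac{\sigma}{\sqrt{\kappa(N-1)}}
+\frac{\eta}{\sqrt{\alpha N}}\Big)+\frac{\zeta X}{\sqrt{\alpha\kappa N}}.
\]
We solve for $\sqrt X$ and use
$\E[\norm{w}^2]=s+t\le(X/\kappa)(1+\kappa/(\alpha N))$ to obtain
\eqref{eq:mse}. If $N\ge8N_0$, then $N\ge8$, $\kappa/(\alpha N)\le1/8$, and
$\zeta^2\le\alpha\kappa N/4$. Together with $\kappa\ge\mu/2$, these yield
\eqref{eq:threshold} for $\eta=0$.
\end{proof}

\subsection{Confidence Bounds}

Parts (c) and (d) of the next corollary are the improvements of
\eqref{eq:NN1} and \eqref{eq:NN2} announced in Section~\ref{sec:intro}.

\begin{corollary}
\label{cor:conf}
Let Assumptions~\ref{ass:basic} and~\ref{ass:growth} hold with $r=\infty$.
Let $N\ge2$, $\tau>0$, $\pnorm{Z}\le\tau$, and $\E[\norm{Z}^2]\le\sigma^2$.
For $\delta\in(0,1)$, put $\ell=\ln(2/\delta)$ and $x=\sqrt{2\ell/N}$. Each
of the following bounds holds with a probability of at least $1-\delta$.
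\begin{enumerate}
\item If $\pnorm{G(u,\xi)}\to0$ as $u\to u^*$ in $\dom\Psi$, then
\eqref{eq:intro-conf} holds.
\item Let $\pnorm{G(u,\xi)}\le\zeta\norm{u-u^*}$ on $\dom\Psi$, and define
$\Gamma$ using $\gamma=\max\{\kappa,\zeta\}/(\alpha\sqrt N)$. If
$3\Gamma\zeta x<\kappa$, then
$\norm{u_N^*-u^*}\le\Gamma\tau x/(\kappa-3\Gamma\zeta x)$.
\item If $\norm{g}\le L$ on $\dom\Psi\times\Xi$, then
\[
\norm{u_N^*-u^*}\lesssim\frac L\mu\sqrt{\frac\ell N}
+\frac{L\ell^{1/4}}{\sqrt{\alpha\mu N}}+\frac{L\sqrt\ell}{\alpha N}.
\]
\item If $\norm{g}\le L$, every $g(\cdot,\xi)$ is $\beta$-Lipschitz with
$\beta\ge\mu$, and $N\ge C\beta^2\ell/\mu^2$ with a large enough universal
constant $C$, then
\[
\norm{u_N^*-u^*}\lesssim\frac\sigma\mu\sqrt{\frac\ell N}
+\frac{L\ell}{\mu N}+\frac{\beta L\sqrt\ell}{\alpha\mu N}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The right-hand side of \eqref{eq:tail-b} is at most $\delta$ if
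$\kappa\varepsilon\ge\Gamma(\tau+3\rho)x$. For (a), fix $c>1$ and take
$\varepsilon=c\tau x/\kappa$. As $\ell/N\to0$, we have $\varepsilon\to0$ while
$\varepsilon\sqrt N\ge\tau/\kappa$. Hence $\rho\to0$ and $\gamma\to0$, and the
condition eventually holds. For (b), take $\rho=\zeta\varepsilon$ and solve
for $\varepsilon$. For (c), take $\tau=2L$ and $\rho=4L$. Since
$\Gamma\le4+19\gamma$, it suffices that
\[
\kappa\varepsilon\ge14Lx\Big(4+19\,\frac{\kappa+4L/\varepsilon}{\alpha\sqrt N}\Big),
\]
which is true for a large multiple of the stated bound.

For (d), we use \eqref{eq:tail-c} with $\theta=1/2$, $\tau=2L$, and
$\rho=\min\{2\beta\varepsilon,4L\}$, so that
$\gamma\le2\beta/(\alpha\sqrt N)$. The last term there is at most $\delta/2$
once $\mu\varepsilon$ exceeds a large multiple of
$(\beta\varepsilon+\beta L/(\alpha\sqrt N))x$. The condition on $N$ absorbs
the term $\beta\varepsilon x$. The first term is at most $\delta/2$ once
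$\mu\varepsilon$ exceeds a large multiple of $\sigma x+Lx^2$, by Bernstein's
inequality in Hilbert spaces \cite{Pinelis,PS}, which states that
$\Prob(\norm{\bar Z_N}\ge s)\le2\exp(-Ns^2/(2\sigma^2+4Ls/3))$ if
$\norm{Z}\le2L$.
\end{proof}

Since $\alpha$ may decrease with $N$, a vanishing Tikhonov term lets us treat
merely convex realizations. In the next result, strong convexity is required
only of the true objective, as in \cite{KS}.

\begin{corollary}
\label{cor:convex}
Let Assumption~\ref{ass:basic}\textup{(a)--(c)} hold, except that each
$J(\cdot,\xi)$ is only convex. Suppose that each $J(\cdot,\xi)$ is G\^ateaux
differentiable, that $J(u,\xi)$ and $g(u,\xi)$ are integrable for
$u\in\dom\Psi$, and that $f$ is $\mu$-strongly convex with minimizer $u^*$.
Let $\pnorm{Z}\le\tau$ and $\pnorm{G(u,\xi)-G(v,\xi)}\le\zeta\norm{u-v}$ for
$u,v\in\dom\Psi$. Let $\hat u_N$ minimize $f_N+(\alpha/2)\norm{\cdot}^2$ with
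$\alpha=(\mu+\zeta)/\sqrt N$. There is a universal constant $C$ such that,
if $\ell=\ln(2/\delta)$ and $N\ge C(1+\zeta/\mu)^2\ell$, then with a
probability of at least $1-\delta$,
\[
\norm{\hat u_N-u^*}\le\frac{C\tau\sqrt\ell+2(\mu+\zeta)\norm{u^*}}{\mu\sqrt N}.
\]
\end{corollary}

\begin{proof}
By Fatou's lemma and the affine minorants of $J(\cdot,\xi)$ at $u^*$, the
function $f$ is lower semicontinuous. So $f+(\alpha/2)\norm{\cdot}^2$ has a
minimizer $u_\alpha$. Strong monotonicity of $\partial f$ shows that
$d=\norm{u_\alpha-u^*}\le\alpha\norm{u^*}/\mu$. The integrand
$J+(\alpha/2)\norm{\cdot}^2$ satisfies Assumption~\ref{ass:basic} at
$u_\alpha$; part (d) follows from the monotone convergence of difference
quotients. We apply Corollary~\ref{cor:conf}(b) to it, with $\mu+\alpha$ and
$\tau+\zeta d$ in place of $\mu$ and $\tau$. For large $C$, we have
$\alpha\le\mu$, hence $\mu/2\le\kappa\le3\mu/2$ and $\gamma\le3/2$, and also
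$\Gamma\zeta x\le\mu/8$. It follows that
$\norm{\hat u_N-u_\alpha}\le8\Gamma\tau x/\mu+d$. The triangle inequality
completes the proof.
\end{proof}

\section{Optimality of the Constants and of the Sample Size Threshold}
\label{sec:optimality}

\subsection{Leading Constants}

Fix $0<\alpha\le\mu$ and $\tau,\varepsilon>0$. Let $U=\R^M$, let $\xi$ be
uniformly distributed on $\{\pm e_1,\dots,\pm e_M\}$, and define
\[
J(u,\xi)=\frac\alpha2\norm{u}^2-\tau(\xi,u),\qquad
\Psi(u)=\frac{\mu-\alpha}{2}\max\{\varepsilon\norm{u},\norm{u}^2\}.
\]
The hypotheses of Theorems~\ref{thm:tail} and~\ref{thm:mse} hold with
$u^*=0$, $G=0$, and $\sigma=\tau$. The function $f$ is radial, and its left
derivative at radius $\varepsilon$ equals $\kappa\varepsilon$. Consequently,
\[
\norm{u_N^*}\ge\varepsilon\qquad\text{if and only if}\qquad
\norm{\bar Z_N}\ge\kappa\varepsilon.
\]

Let $M=1$ and $z=\kappa\varepsilon/\tau<1$. Cram\'er's theorem for random
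signs gives
\[
\lim_{N\to\infty}-\frac1N\ln\Prob(|u_N^*|\ge\varepsilon)
=\frac{(1+z)\ln(1+z)+(1-z)\ln(1-z)}{2}=\frac{z^2}{2}+O(z^4).
\]
Here $\rho=0$ and $\Gamma\to1$, so \eqref{eq:tail-b} gives the rate $z^2/2$.
Letting $\varepsilon\to0$ shows that its exponent cannot be multiplied by any
constant greater than one, whatever the ratio $\mu/\alpha$. The case
$\mu=\alpha$, in which $\Psi=0$, shows that the constants in
\eqref{eq:tail-a} and \eqref{eq:intro-conf} are optimal too.

Now fix $N$ and let $\varepsilon=\sigma/(\kappa\sqrt N)$. With a probability
of at least $1-N^2/M$, the samples are orthogonal, and then
$\norm{\bar Z_N}=\kappa\varepsilon$. Thus
$\E[\norm{u_N^*}^2]\ge(1-N^2/M)\sigma^2/(\kappa^2N)$. As $M$ is arbitrary,
the leading term of \eqref{eq:mse} is exact.

Some condition on $G$ is necessary. To see this, take $U=\R$, $\Psi=0$, and
\[
J(u,\xi)=\big(\alpha+(\mu-\alpha)\xi_2/\pi\big)u^2/2-\tau\xi_1u,
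\]
where $\xi_1$ is a random sign and $\xi_2$ is an independent Bernoulli
variable with mean $\pi\in(0,1)$. Then $f(u)=\mu u^2/2$ and $|Z|=\tau$.
However, $\alpha|u_N^*|=|\bar Z_N|$ with a probability of at least
$(1-\pi)^N$, which tends to one as $\pi\to0$.

\subsection{The Sample Size Threshold}

The following construction reserves one direction of $U$ for each possible
sample. This device comes from the lower bounds for convex empirical risk
minimization in \cite{Feldman,SSSS}. We have to combine it with strong
convexity, quadratic growth, and small noise increments.

\begin{proposition}
\label{prop:lower}
There is a universal constant $c>0$ with the following property. Let
$0<\alpha\le\mu$, $\sigma,\zeta>0$, and $N\ge1+\zeta^2/\mu^2$. Then there is
a finite-dimensional problem with $\Psi=0$ and Lipschitz continuous gradients
that satisfies Assumptions~\ref{ass:basic} and~\ref{ass:growth} with
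$r=\infty$ and the moment conditions of Theorem~\ref{thm:mse} with $\eta=0$,
and for which
\[
\Prob\Big(\norm{u_N^*-u^*}^2\ge c\,\frac{N_0}{N}\,\frac{\sigma^2}{\mu^2N}\Big)
\ge\frac1{12}.
\]
\end{proposition}

\begin{proof}
We set
\[
\pi=\Big(1+\frac{\zeta^2}{8\mu^2}\Big)^{-1},\qquad n=\pi N\ge1,\qquad
a=\frac{\sigma\sqrt\pi}{2\mu},\qquad\Delta=\frac{a}{5n}.
\]
Let $M\ge40n$ be a large integer, and let $\cS$ consist of the nonempty sets
$S\subset\{1,\dots,M\}$ with $|S|\le4n$. Let $U$ have the orthonormal basis
$\{e_1,\dots,e_M\}\cup\{\varphi_S:S\in\cS\}$. Put
$z_i=a(e_i-\frac1M\sum_le_l)$. For $S\in\cS$, let $z_S$ be the average of
$z_i$ over $i\in S$, let $\alpha_S=\alpha n/(2\mu|S|)$, and define
$\lambda_S>0$ by $\alpha_S\lambda_S^2/(1+\alpha_S)=\Delta^2/32$. We further
define
\[
y_S=\frac{z_S-\alpha_S\lambda_S\varphi_S}{1+\alpha_S},\qquad
u_S=y_S+\lambda_S\varphi_S=\frac{z_S+\lambda_S\varphi_S}{1+\alpha_S},
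\]
so that $\alpha_Su_S+y_S=z_S$. For $i\notin S$, we have $(y_S,e_i)\le0$,
while for $i\in S$,
\[
(y_S,e_i)=\frac{a(1-|S|/M)}{|S|+\alpha n/(2\mu)}\ge\Delta.
\]
Hence the points $y_S$ are at a distance of at least $\Delta$ from each other
and from zero. The function
\[
\chi_S(y)=\lambda_S(\varphi_S,y-y_S)-\tfrac14\norm{y-y_S}^2
=\lambda_S(\varphi_S,y)+\tfrac1{32}\Delta^2-\tfrac14\norm{y-y_S}^2
\]
vanishes at $y_S$ and is negative at zero and at every $y_{S'}$ with
$S'\ne S$.

Let $q_i$ be the convex conjugate of
\[
m_i(y)=\tfrac12\norm{y}^2+\max\big\{0,\max_{S\ni i}\chi_S(y)\big\}.
\]
As a maximum of $\frac12$-strongly convex functions, $m_i$ is
$\frac12$-strongly convex. Thus $q_i$ is convex with a $2$-Lipschitz
gradient, and $\nabla q_i(u)=y$ if and only if $u\in\partial m_i(y)$. The
gradient of an active piece of $m_i$ is a subgradient, which gives two facts:
\begin{itemize}[nosep]
\item If $\chi_S(u)\le0$ for all $S\ni i$, then $\nabla q_i(u)=u$ and
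$q_i(u)=\frac12\norm{u}^2$. We then call $i$ regular at $u$.
\item If $i\in S$, then $\nabla q_i(u_S)=y_S$.
\end{itemize}
Every index is regular at zero. Therefore $q_i\ge0$ and
$\norm{\nabla q_i(u)}\le2\norm{u}$ for all $u$.

We claim that the fraction of indices that are not regular at $u$ is at most
a number $\vartheta$ that does not depend on $u$ and tends to zero as
$M\to\infty$. The number $\lambda=\max_S\lambda_S$ does not depend on $M$. If
$\chi_S(u)>0$, then $\norm{u-y_S}<4\lambda$ and so $\norm{u}\le a+5\lambda$.
At most one $S$ satisfies $\norm{u-y_S}<\Delta/2$. Every other $S$ with
$\chi_S(u)>0$ has $(\varphi_S,u)>\Delta^2/(32\lambda)$. By Bessel's
inequality, at most $1+(32\lambda(a+5\lambda)/\Delta^2)^2$ sets satisfy
$\chi_S(u)>0$. Each has at most $4n$ elements, which proves the claim.

Let $\xi=0$ with probability $1-\pi$, and let $\xi=i$ with probability
$\pi/M$ for $1\le i\le M$. We define
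\[
J(u,0)=\frac\alpha2\norm{u}^2,\qquad
J(u,i)=\frac\alpha2\norm{u}^2+\frac{2\mu}{\pi}\big(q_i(u)-(z_i,u)\big).
\]
Since $\sum_iz_i=0$, we have $f(0)=0$ and $f(u)\ge\mu(1-\vartheta)\norm{u}^2$.
So $u^*=0$ and \eqref{eq:growth} holds for large $M$. Also,
$\E[\norm{Z}^2]\le4\mu^2a^2/\pi=\sigma^2$. Let $W=(2\mu/\pi)\nabla q_\xi(u)$
if $\xi\ne0$, and $W=0$ otherwise. Then $G(u,\xi)=W-\E[W]$, and
\[
\E[\norm{G(u,\xi)}^2]\le\E[\norm{W-2\mu u}^2]
\le4\mu^2\,\frac{1-\pi+9\vartheta}{\pi}\,\norm{u}^2\le\zeta^2\norm{u}^2
\]
for large $M$, because $4\mu^2(1-\pi)/\pi=\zeta^2/2$.

The number of nonzero samples has mean $n\ge1$ and variance at most $n$. By
the inequalities of Cantelli and Chebyshev, it lies in $[n/2,4n]$ with a
probability of at least $1-4/5-1/9>1/12$. Hence, for large $M$ and with a
probability of at least $1/12$, the nonzero samples are distinct and form a
set $S\in\cS$ with $|S|\ge n/2$. On this event,
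\[
\nabla f_N(u_S)=\frac{2\mu|S|}{n}(\alpha_Su_S+y_S-z_S)=0,
\]
so $u_N^*=u_S$. Moreover, $\alpha_S\le\alpha/\mu\le1$, and thus
\[
\norm{u_N^*}^2\ge\frac{\lambda_S^2}{(1+\alpha_S)^2}
=\frac{\Delta^2}{32\alpha_S(1+\alpha_S)}\ge\frac{\mu\Delta^2}{64\alpha}
=\frac{\sigma^2}{6400\,\alpha\mu\pi N^2}.
\]
Since $1/\pi\ge(\mu^2+\zeta^2)/(8\mu^2)$, we may take $c=1/51200$.
\end{proof}

\section{Application to Linear-Quadratic Problems}
\label{sec:lq}

Let $H$ be a real, separable Hilbert space, and let $U$ and $\Psi$ satisfy
Assumption~\ref{ass:basic}(a). As in \cite[Sect.~6]{Milz}, we take
\[
J(u,\xi)=\tfrac12\norm{K(\xi)u+h(\xi)}^2+\tfrac\alpha2\norm{u}^2
\]
with bounded linear operators $K(\xi):U\to H$ and vectors $h(\xi)\in H$, both
strongly measurable in $\xi$. Assume that $\norm{K(\xi)}^2\le\beta$ for all
$\xi$ and that $\pnorm{h}<\infty$. Then Assumption~\ref{ass:basic} holds and
$\pnorm{Z}<\infty$, although the gradients at $u^*$ may be unbounded. With
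$Vu=\E[K(\xi)^*K(\xi)u]$, we have
\[
G(u,\xi)=(K(\xi)^*K(\xi)-V)(u-u^*).
\]
Both operators lie between $0$ and $\beta I$, so we may take $\zeta=\beta$.
If $V\ge mI$ with $m\ge0$, then Corollary~\ref{cor:conf}(b) and
Theorem~\ref{thm:mse} apply with $\kappa=\alpha+m/2$.

For an example with randomly missing observations, let $U=H=L^2(0,1)$, and let
$\xi=(\xi_l)_{l\ge1}$ have independent Bernoulli entries with mean
$m\in(0,1)$. Let $K(\xi)$ multiply a function by $\xi_l$ on the interval
$(2^{-l},2^{1-l})$. Then $V=mI$. For every $N$, almost surely some interval
is missed by all $N$ samples. The smallest eigenvalue of the sampled Hessian
is then exactly $\alpha$. Even so, the leading term of the error bound is
proportional to $1/(\alpha+m/2)$, for every choice of $\Psi$.

For control problems with compact operators $K(\xi)$, one typically has $m=0$
\cite[Lem.~8]{Milz}. In this case we equip $U$ with the inner product
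$(Bu,v)$, where $B=\alpha I+V$. The subgradients become $B^{-1}\nabla_uJ$,
and the parameters $(\alpha,\mu,\zeta)$ become
$(\alpha/(\alpha+\beta),1,\beta/\alpha)$. By Corollary~\ref{cor:conf}(b),
with a probability of at least $1-\delta$,
\[
\norm{B^{1/2}(u_N^*-u^*)}\le(2+o(1))\,\pnorm{B^{-1/2}Z}\sqrt{2\ell/N}
\qquad\text{as }\ell/N\to0.
\]
Each component of the noise is thereby weighted by the mean curvature in its
own direction rather than by $\alpha$.

\section{Discussion}
\label{sec:discussion}

The two curvatures have different roles. When the noise is continuous at
$u^*$, the leading term of the SAA error is governed by $(\alpha+\mu)/2$,
and the size of $\alpha$ determines how many samples are needed before this
term dominates. Neither effect depends on the dimension or on the size of the
feasible set.

We have proved optimality of the leading constants and, for $\eta=0$, of the
threshold $N_0$ for the mean square error. We do not claim that the factor
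$\Gamma$ in \eqref{eq:tail-b} or the term involving $\eta$ in \eqref{eq:mse}
is optimal. For $\rho=\zeta\varepsilon$, the factor $\Gamma$ is bounded once
$N\gtrsim(\mu^2+\zeta^2)/\alpha^2=(\mu/\alpha)N_0$. Between $8N_0$ and this
value, Theorem~\ref{thm:mse} and Markov's inequality give only polynomial
tails at the scale $\sigma/(\mu\sqrt N)$. Whether exponential tails hold at
that scale in this range remains open.

\end{document}
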